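\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Saito--Joudeh Bounds for\\ Soft Guessing Allowing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a source on a finite alphabet, Saito and Joudeh bounded the minimal moments of soft guessing under logarithmic loss, allowing errors, from both sides in terms of the smooth R\'enyi entropy of a list index. We give a short, self-contained proof of their theorem for every moment order $\rho>0$, distortion level $D\geq 0$, and error probability $\epsilon\in[0,1)$. The proof needs neither an optimal guessing strategy nor an explicit formula for the smooth R\'enyi entropy. The upper bound comes from one transfer of probability mass and the lower bound from sorting two sequences, each followed by one of Ar\i kan's elementary inequalities. The same steps handle side information on a finite alphabet, with lists formed according to the conditional probabilities.
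\end{abstract}

\begin{IEEEkeywords}
Guessing, log-loss, rearrangement inequality, side information, smooth R\'enyi entropy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} guessing problem of Massey \cite{Massey} asks how many trials are needed to find a random variable $X$ when candidate values are tested one at a time. For a finite alphabet $\mathcal{X}$ and $\rho>0$, Ar\i kan \cite{Arikan} proved that the least $\rho$-th moment of this number equals $\exp(\rho H_{1/(1+\rho)}(X))$ up to a factor of $(1+\log|\mathcal{X}|)^{\rho}$, where $H_\alpha$ is the R\'enyi entropy. His proof takes a few lines in each direction. This paper gives a proof of the same kind for a theorem of Saito and Joudeh \cite{SJ}, which joins two extensions of Ar\i kan's result.

\subsection{Guessing Allowing Errors}
Kuzuoka \cite{Kuzuoka} let the guesser abandon the search at random, subject to a total failure probability of at most $\epsilon$. He showed that Ar\i kan's bounds then hold with the $\epsilon$-smooth R\'enyi entropy of Renner and Wolf \cite{Renner}. This entropy is defined by a minimization over a set of sub-probability distributions, which Koga \cite{Koga} solved using majorization. Sakai and Tan \cite{Sakai} studied the optimal strategy and the asymptotics of the problem.

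\subsection{Soft Guessing Under Log-Loss}
In the model of Wu and Joudeh \cite{Wu}, a guess is a distribution $\hat P$ on $\mathcal{X}$, and it succeeds when $\log(1/\hat P(X))\leq D$. As observed by Shkel and Verd\'u \cite{Shkel}, such a guess amounts to a list of at most $L=\lfloor\exp(D)\rfloor$ symbols. Wu and Joudeh used this to bound the moments by guessing $L$ symbols at a time.

\subsection{Soft Guessing Under Log-Loss Allowing Errors}
The two models were combined by Saito \cite{Saito} and by Saito and Joudeh \cite{SJ}. Order the symbols from most to least likely, cut them into consecutive lists of size $L$, and let $Z$ be the index of the list containing $X$. The main theorem of \cite{SJ} states that, for finite $\mathcal{X}$, $\rho>0$, $D\geq0$, and $\epsilon\in[0,1)$, the minimal moment satisfies
\begin{equation}
(1+\log|\mathcal{X}|)^{-\rho}\exp\Big(\rho H^{\epsilon}_{\frac{1}{1+\rho}}(Z)\Big)
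\leq M_X^\star(\rho,D,\epsilon)
\leq \exp\Big(\rho H^{\epsilon}_{\frac{1}{1+\rho}}(Z)\Big).
\label{eq:SJ}
\end{equation}

The only earlier proof of \eqref{eq:SJ} that we know of is the original one, which has four stages. First, a candidate strategy is built from an explicit truncation of $P_X$. Second, it is shown to be optimal by a stochastic dominance argument modeled on \cite{Sakai} (see \cite[Proposition 1 and Appendix B]{SJ}). Third, its success probabilities are matched with a truncation of $P_Z$, which attains the smooth R\'enyi entropy by Koga's theorem. Fourth, Ar\i kan's inequalities are applied. Thus two optimization problems are solved exactly, and their solutions are then compared.

\subsection{Organization and Contributions}
We prove \eqref{eq:SJ} without solving either optimization problem. Two direct conversions replace the first three stages.
\begin{itemize}
\item \emph{A minimizer for the entropy gives a strategy.} One transfer of mass shows that the minimizer agrees with $P_Z$ on its support, except possibly at the lightest point. It can therefore be realized by a stopping rule.
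\item \emph{Any strategy gives a feasible point for the entropy.} We sort its per-symbol success probabilities and add them in groups of $L$.
\end{itemize}
Section \ref{sec:prelim} recalls the definition of the entropy and proves the two classical lemmas we use. Section \ref{sec:main} proves \eqref{eq:SJ}. Section \ref{sec:side}, which is not needed for \eqref{eq:SJ}, applies the same conversions to side information and to the explicit bounds of \cite{SJ}. There they also remove the need for Kuzuoka's explicit formula and for chain rules.

Several ingredients are borrowed. The correspondence between soft guesses and lists is from \cite{Shkel,Wu}, and the stopping rule with a single random decision is from \cite{Kuzuoka}. The transfer of mass is the elementary step underlying Schur concavity, and it proves the small part of Koga's result that we need. The closest predecessor of our converse is \cite[Section IV-A]{Saito}, which also treats an arbitrary strategy and regards its success probabilities as a smoothed distribution. There the variable being smoothed depends on the strategy, and a chain rule leads to a weaker bound in terms of $X$. Sorting is what lets us reach the fixed variable $Z$. A related comparison with the rounded-up quotient of the rank appears, without errors, in the work of Bracher, Hof, and Lapidoth \cite{Bracher} on guessing with a hint.

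\subsection{Basic Notations}
All alphabets are finite, and $\log$ and $\exp$ have base $2$. We write $P_X$ for the probability mass function (pmf) of $X$. Inequalities between functions are pointwise. Given $\rho>0$, we put
\begin{equation}
\alpha:=\frac{1}{1+\rho},\qquad
\|q\|:=\Big(\sum_i q_i^{\alpha}\Big)^{1+\rho},\qquad
h_k:=\sum_{i=1}^k\frac1i,
\end{equation}
where $q$ is any finite family of non-negative numbers. Note that $\alpha\rho=1-\alpha$ and $h_k\leq 1+\ln k\leq 1+\log k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Smooth R\'enyi Entropies}
For a pmf $P$ and $\epsilon\in[0,1)$, let $\mathcal{B}^\epsilon(P)$ consist of the functions $Q$ with $0\leq Q\leq P$ and total mass at least $1-\epsilon$. The definitions of the smooth R\'enyi entropy \cite{Renner} and of Kuzuoka's conditional version \cite{Kuzuoka} can be written as
\begin{align}
\exp\big(\rho H^\epsilon_\alpha(Z)\big)&=\min_{Q\in\mathcal{B}^\epsilon(P_Z)}\|Q\|, \label{eq:H}\\
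\exp\big(\rho H^\epsilon_\alpha(Z|Y)\big)&=\min_{Q\in\mathcal{B}^\epsilon(P_{Z,Y})}\sum_{y}\|Q(\cdot,y)\|. \label{eq:Hcond}
\end{align}
Both minima exist by compactness. We use nothing about these entropies beyond their definitions.

\subsection{Two Classical Lemmas}
\begin{Lemma}[Ar\i kan \cite{Arikan}]\label{lem:arikan}
If $q_1\geq\cdots\geq q_k\geq0$, then
\begin{equation}
h_k^{-\rho}\,\|q\|\leq\sum_{i=1}^k i^\rho q_i\leq\|q\|.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Let $S=\sum_i q_i^\alpha$. H\"older's inequality gives $S=\sum_i(i^\rho q_i)^\alpha(1/i)^{1-\alpha}\leq(\sum_i i^\rho q_i)^\alpha h_k^{1-\alpha}$, and raising this to the power $1+\rho$ gives the left inequality. Since $iq_i^\alpha\leq S$, we have $i^\rho q_i=(iq_i^\alpha)^\rho q_i^\alpha\leq S^\rho q_i^\alpha$, and summing over $i$ gives the right inequality.
\end{IEEEproof}

\begin{Lemma}[Rearrangement inequality {\cite[Chapter X]{HLP}}]\label{lem:rearr}
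If $a_1\geq\cdots\geq a_n$ and $b_1\leq\cdots\leq b_n$, then $\sum_j a_jb_{\sigma(j)}\geq\sum_j a_jb_j$ for every permutation $\sigma$.
\end{Lemma}
\begin{IEEEproof}
If $\sigma(j)>\sigma(j+1)$, swapping these two values lowers the sum by $(a_j-a_{j+1})(b_{\sigma(j)}-b_{\sigma(j+1)})\geq0$. Finitely many such swaps turn $\sigma$ into the identity.
\end{IEEEproof}

\section{Soft Guessing Allowing Errors}\label{sec:main}
We use the model of \cite{SJ}. Label the alphabet $\mathcal{X}=\{1,\ldots,n\}$ so that $P_X(1)\geq\cdots\geq P_X(n)$, and fix $D\geq0$. A pmf $\hat P$ on $\mathcal{X}$ \emph{covers} $x$ if $\log(1/\hat P(x))\leq D$, that is, if $\hat P(x)\geq\exp(-D)$.

A strategy consists of pmfs $\hat P_1,\ldots,\hat P_N$ which together cover $\mathcal{X}$, and numbers $\pi_1,\ldots,\pi_N\in[0,1]$.\footnote{A strategy that gives up before it has covered $\mathcal{X}$ is included by appending point masses with give-up probability $1$. This changes neither its error probability nor its moment. No bound on $N$ is assumed.} On reaching step $i$, the guesser gives up with probability $\pi_i$. Otherwise the guesser tries $\hat P_i$, and succeeds if it covers $X$. Let $G(X)$ be the step at which success occurs, with $G(X)=0$ if the guesser gives up first. Let $g(x)$ be the first $i$ such that $\hat P_i$ covers $x$, and put
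\begin{equation}
w(x):=\mathbb{P}[X=x,\ G(X)\neq0]=P_X(x)\prod_{i=1}^{g(x)}(1-\pi_i).
\end{equation}
The error probability and the $\rho$-th moment of the strategy are
\begin{equation}
P_e=1-\sum_x w(x),\qquad \mathbb{E}[G(X)^\rho]=\sum_x w(x)g(x)^\rho.
\label{eq:moment}
\end{equation}
The quantity $M_X^\star(\rho,D,\epsilon)$ is the infimum of the moment over all strategies with $P_e\leq\epsilon$. It is attained, as Remark \ref{rem:opt} shows.

\subsection{Bounds on Guessing Moments}
Define
\begin{equation}
L:=\lfloor\exp(D)\rfloor,\qquad m:=\lceil n/L\rceil,\qquad Z:=\lceil X/L\rceil,
\end{equation}
and let $\mathcal{L}_z:=\{x\in\mathcal{X}:\lceil x/L\rceil=z\}$ for $z=1,\ldots,m$.

\begin{Theorem}\label{thm:main}
Let $X$ take values in a finite alphabet, labeled as above. For all $\rho>0$, $D\geq0$, and $\epsilon\in[0,1)$,
\begin{equation}
h_m^{-\rho}\exp\big(\rho H^\epsilon_\alpha(Z)\big)\leq M_X^\star(\rho,D,\epsilon)\leq\exp\big(\rho H^\epsilon_\alpha(Z)\big).
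\label{eq:main}
\end{equation}
\end{Theorem}
Since $h_m\leq1+\log|\mathcal{X}|$, this contains \eqref{eq:SJ}, which is \cite[Theorem 1]{SJ}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsubsection{Proof of Upper Bound (Achievability)}
Let $Q$ attain the minimum in \eqref{eq:H}, and enumerate its support so that $Q(z_1)\geq\cdots\geq Q(z_K)>0$. Then
\begin{equation}
Q(z_i)=P_Z(z_i)\quad\text{for all } i<K.
\label{eq:full}
\end{equation}
Otherwise we could move a small mass $\delta>0$ from $z_K$ to $z_i$ without leaving $\mathcal{B}^\epsilon(P_Z)$. This would decrease $\|Q\|$, because strict concavity gives $(a+\delta)^\alpha+(b-\delta)^\alpha<a^\alpha+b^\alpha$ for $a\geq b\geq\delta$.

The uniform pmf on $\mathcal{L}_z$ covers exactly $\mathcal{L}_z$, since $|\mathcal{L}_z|\leq\exp(D)$. Guess these pmfs in the order $z_1,\ldots,z_K$, followed by the remaining ones. Take $\pi_i=0$ for $i<K$, $\pi_K=1-Q(z_K)/P_Z(z_K)$, and $\pi_i=1$ for $i>K$. By \eqref{eq:full}, this strategy succeeds at step $i\leq K$ with probability $Q(z_i)$, and it never succeeds later. Hence $P_e\leq\epsilon$, and Lemma \ref{lem:arikan} gives
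\begin{equation}
\mathbb{E}[G(X)^\rho]=\sum_{i=1}^K i^\rho Q(z_i)\leq\|Q\|=\exp\big(\rho H^\epsilon_\alpha(Z)\big).
\end{equation}

\subsubsection{Proof of Lower Bound (Converse)}
Take any strategy with $P_e\leq\epsilon$. Sort the $n$ numbers $w(x)$ as $w_1\geq\cdots\geq w_n$, and separately sort the $n$ numbers $g(x)$ as $g_1\leq\cdots\leq g_n$. For every $j$,
\begin{equation}
w_j\leq P_X(j)\qquad\text{and}\qquad g_j\geq\lceil j/L\rceil.
\label{eq:sort}
\end{equation}
The first inequality holds because $w(x)\leq P_X(x)\leq P_X(j)$ for all $x\geq j$, so fewer than $j$ of the numbers $w(x)$ exceed $P_X(j)$. For the second, the first $g_j$ guesses cover at least $j$ symbols. Each guess covers at most $L$ symbols, as it gives each of them mass at least $\exp(-D)$. Thus $Lg_j\geq j$.

Put $Q(z):=\sum_{j\in\mathcal{L}_z}w_j$, which is non-increasing in $z$. By \eqref{eq:moment} and Lemma \ref{lem:rearr}, then \eqref{eq:sort}, and then Lemma \ref{lem:arikan},
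\begin{equation}
\mathbb{E}[G(X)^\rho]\geq\sum_{j=1}^n w_jg_j^\rho\geq\sum_{z=1}^m z^\rho Q(z)\geq h_m^{-\rho}\|Q\|.
\label{eq:chain}
\end{equation}
Finally, $Q\leq P_Z$ by \eqref{eq:sort}, and $Q$ has total mass $1-P_e\geq1-\epsilon$. So $Q\in\mathcal{B}^\epsilon(P_Z)$, and $\|Q\|\geq\exp(\rho H^\epsilon_\alpha(Z))$ by the definition \eqref{eq:H}. This completes the proof of Theorem \ref{thm:main}. \hfill$\blacksquare$

\begin{Remark}\label{rem:opt}
The exact optimum, from which the proof in \cite{SJ} starts, can be recovered afterwards as
\begin{equation}
M_X^\star(\rho,D,\epsilon)=\min_{Q\in\mathcal{B}^\epsilon(P_Z)}\sum_{z}z^\rho Q(z).
\end{equation}
The inequality ``$\geq$'' is contained in \eqref{eq:chain}. A minimizer on the right agrees with $P_Z$ at every index below the largest index in its support, since otherwise mass could be moved to a smaller index. The stopping rule in the achievability proof therefore realizes it, with the lists guessed in their natural order.
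\end{Remark}

\section{Soft Guessing Allowing Errors with Side Information}\label{sec:side}
Now the guesser observes a random variable $Y$ and chooses a strategy for each of its values. Write $G(X|Y)$ for the step of success, again equal to $0$ on giving up. Let $M^\star_{X|Y}(\rho,D,\epsilon)$ be the infimum of $\mathbb{E}[G(X|Y)^\rho]$ subject to the average error constraint $\mathbb{P}[G(X|Y)=0]\leq\epsilon$. For each $y$, let $r_y:\mathcal{X}\to\{1,\ldots,n\}$ be a bijection that ranks the symbols in non-increasing order of $P_{X,Y}(\cdot,y)$. In this section,
\begin{equation}
Z:=\lceil r_Y(X)/L\rceil.
\label{eq:Zcond}
\end{equation}

\subsection{Bounds on Guessing Moments with Side Information}
\begin{Theorem}\label{thm:side}
Let $X$ and $Y$ take values in finite alphabets, and let $Z$ be given by \eqref{eq:Zcond}. For all $\rho>0$, $D\geq0$, and $\epsilon\in[0,1)$,
\begin{equation}
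h_m^{-\rho}\exp\big(\rho H^\epsilon_\alpha(Z|Y)\big)\leq M^\star_{X|Y}(\rho,D,\epsilon)\leq\exp\big(\rho H^\epsilon_\alpha(Z|Y)\big).
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $Q$ attain the minimum in \eqref{eq:Hcond}. A transfer of mass within $Q(\cdot,y)$ preserves the total mass and affects only the term indexed by $y$. Hence \eqref{eq:full} holds for each non-zero $Q(\cdot,y)$, with $P_{Z,Y}(\cdot,y)$ in place of $P_Z$. Given $Y=y$, use the corresponding strategy from Section \ref{sec:proof}, or give up at once if $Q(\cdot,y)=0$. Then $\mathbb{P}[G(X|Y)=i,\,Y=y]$ is the $i$-th largest entry of $Q(\cdot,y)$. So the error probability is at most $\epsilon$, and the moment is at most $\sum_y\|Q(\cdot,y)\|$ by Lemma \ref{lem:arikan}.

Conversely, take any strategy with error probability at most $\epsilon$, and put $w(x,y):=\mathbb{P}[X=x,\,Y=y,\,G(X|Y)\neq0]$. The derivation of \eqref{eq:sort} and \eqref{eq:chain} did not use that $P_X$ sums to one, so it applies to $P_{X,Y}(\cdot,y)$ after relabeling by $r_y$. It produces $Q(\cdot,y)\leq P_{Z,Y}(\cdot,y)$ with the same total mass as $w(\cdot,y)$. Thus $Q\in\mathcal{B}^\epsilon(P_{Z,Y})$, and summing \eqref{eq:chain} over $y$ gives
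\begin{equation}
\mathbb{E}[G(X|Y)^\rho]\geq h_m^{-\rho}\sum_y\|Q(\cdot,y)\|.
\label{eq:chaincond}
\end{equation}
The lower bound follows from \eqref{eq:Hcond}.
\end{IEEEproof}

\begin{Remark}
Theorem \ref{thm:side} gives \cite[Theorem 2]{SJ}, where the dependence of the lists on $y$ is left implicit. That dependence is necessary. Let $X$ be uniform on $\{1,\ldots,64\}$, $Y=X\bmod 8$, $D=3$, and $\epsilon=0$. One guess suffices, so the minimal moment is $1$. However, $\lceil X/8\rceil$ is uniform and independent of $Y$, so using it as $Z$ in the lower bound of \cite{SJ} would give $(8/7)^\rho>1$.
\end{Remark}

\subsection{Explicit Bounds}
The next result contains \cite[Proposition 5]{SJ} and, for constant $Y$, \cite[Proposition 2]{SJ}. The sharper upper bound stated there for $L=1$ is already given by Theorem \ref{thm:side}.

\begin{Proposition}\label{prop:explicit}
Under the assumptions of Theorem \ref{thm:side},
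\begin{equation}
(Lh_m)^{-\rho}\exp\big(\rho H^\epsilon_\alpha(X|Y)\big)\leq M^\star_{X|Y}(\rho,D,\epsilon)\leq1-\epsilon+(2/L)^\rho\exp\big(\rho H^\epsilon_\alpha(X|Y)\big).
\label{eq:explicit}
\end{equation}
\end{Proposition}
\begin{IEEEproof}
In \eqref{eq:chaincond}, each $Q(z,y)$ is a sum of at most $L$ entries of $w(\cdot,y)$. By concavity, the $\alpha$-th powers of these entries sum to at most $L^{1-\alpha}Q(z,y)^\alpha$. Hence $\|w(\cdot,y)\|\leq L^\rho\|Q(\cdot,y)\|$. Since $w\in\mathcal{B}^\epsilon(P_{X,Y})$, the lower bound follows.

For the upper bound, let $R$ attain the minimum defining $H^\epsilon_\alpha(X|Y)$. Its total mass is $1-\epsilon$, since otherwise it could be scaled down. Given $Y=y$, give up at once if $R(\cdot,y)=0$. Otherwise enumerate the support of $R(\cdot,y)$ as $x_1,\ldots,x_K$ in non-increasing order of mass. As in \eqref{eq:full}, $R(x_j,y)=P_{X,Y}(x_j,y)$ for $j<K$. Cut $x_1,\ldots,x_K$ into consecutive lists of size $L$, the last list $\mathcal{L}$ being possibly shorter, and guess their uniform pmfs in order. Never give up before the step for $\mathcal{L}$, proceed at that step with probability $\sum_{x\in\mathcal{L}}R(x,y)/\sum_{x\in\mathcal{L}}P_{X,Y}(x,y)$, and give up afterwards. The overall error probability is $\epsilon$, and $y$ contributes
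\begin{equation}
\sum_{j=1}^K R(x_j,y)\lceil j/L\rceil^\rho\leq\sum_{j=1}^K R(x_j,y)+(2/L)^\rho\|R(\cdot,y)\|
\end{equation}
to the moment. Here we used Lemma \ref{lem:arikan} and the estimate $\lceil t\rceil^\rho\leq\max\{1,2t\}^\rho\leq1+(2t)^\rho$ of Bunte and Lapidoth \cite{Bunte}, as in \cite{Wu,SJ}. Summing over $y$ completes the proof.
\end{IEEEproof}

\begin{Remark}
It is conjectured in \cite[Section III-D]{SJ} that, for constant $Y$, the upper bound in \eqref{eq:main} never exceeds the one in \eqref{eq:explicit}. This fails in general, which is why the latter needs its own argument. Take $\rho=1$, $\epsilon=0$, $D=8$, $n=512$, and $P_X(x)=2^{-18}$ for $x\geq2$. Then $P_Z=(1-2^{-10},2^{-10})$, so the first bound equals $1+2^{-4}\sqrt{1-2^{-10}}>1.06$. Since $\|P_X\|<(1+511/512)^2<4$, the second is less than $1+1/32<1.04$.
\end{Remark}

\section{Concluding Remarks}
We proved the single-shot guessing bounds of Saito and Joudeh for finite alphabets directly from the definition of the smooth R\'enyi entropy. Beyond Ar\i kan's inequalities, the main theorem needs only the transfer argument \eqref{eq:full} and the sorting argument \eqref{eq:sort}--\eqref{eq:chain}. The log-loss enters through one property: a guess covers at most $L$ symbols, and any non-empty set of at most $L$ symbols is exactly the set covered by some guess. For distortion measures without this property, the groups produced by sorting need not correspond to guesses, and we make no claim about that case.

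\end{document}
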